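# A Characterization of Matroids and Polymatroids by the Uniqueness of the Probabilistic Serial Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the random assignment problem with a matroidal family of goods, a mechanism must select a base as well as distribute it. Fujishige, Sano, and Zhan (2016) solved this problem by an ordinally efficient and envy-free extension of the probabilistic serial mechanism. These two properties, however, neither determine the selected base nor depend on the matroid structure.

We ask when the serial solution is the only one. For strict preferences, we consider mechanisms that are ordinally efficient, envy-free, and invariant, meaning that an agent's share of a good does not depend on how she orders the goods below it. If the feasible supplies form a polymatroid, we prove that the serial mechanism is the only such mechanism, for every number of agents. For every other full-dimensional down-closed polytope of divisible supplies and every sufficiently large number of agents, we construct a continuum of such mechanisms. In particular, when goods are treated as divisible, uniqueness for all numbers of agents characterizes the matroidal families among all families of feasible sets.

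**Keywords:** Random assignment, probabilistic serial mechanism, axiomatic characterization, matroids, polymatroids, submodular functions

## 1. Introduction

The probabilistic serial (PS) mechanism of Bogomolnaia and Moulin [4] allocates a fixed set of goods by letting the agents eat their favorite remaining goods at equal speed. Fujishige, Sano, and Zhan [7] replaced the fixed set by the family of bases of a matroid, and later by a polymatroid [8, 9]. Their mechanism therefore also decides which goods are supplied. They proved that its outcome is ordinally efficient and envy-free and can be realized by a lottery.

Efficiency and envy-freeness leave the choice of the base open. Already with two agents, two disjoint bases can each carry an assignment with both properties (Example 1). Nor do these properties require a matroid. The eating procedure has them over every down-closed polytope of supplies (see Aziz and Brandl [1], Balbuzanov [2], and Nguyen [14]). The lexicographic characterization in [7] also extends to arbitrary convex constraints [1].

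In the ordinary problem, one further axiom singles out the PS mechanism. Bogomolnaia and Heo [3] used bounded invariance: if an agent reorders the goods she ranks below $e$, nobody's share of $e$ changes. Hashimoto, Hirata, Kesten, Kurino, and Ünver [10] needed this only for the agent's own share, a property that we simply call *invariance*. Related characterizations cover multi-unit demands [11] and ties [12]. All these results concern goods with separate capacities. We ask the following question.

*For which families of feasible sets does the freedom to select the supply leave room for a second efficient, envy-free, and invariant mechanism?*

We answer it for strict preferences and all full-dimensional down-closed polytopes of supplies (Theorem 3.4).

- On a polymatroid there is no second mechanism, whatever the number of agents. This contains the characterizations by bounded and by weak invariance in [3, 10].
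- On every other polytope there is a continuum of mechanisms once the number of agents is large enough. They are even anonymous and boundedly invariant, and the differences between their supplies do not vanish as the number of agents grows.

The second statement concerns divisible goods, as does Section 3 of [7]. It holds for each individual polytope, with no closure assumption on a class of constraints. Nguyen [14] has shown that polymatroids also matter for incentives in large markets, and has given another efficient and envy-free mechanism for general polytopes. We have not found either statement above in that work or elsewhere.

As in the ordinary case [3, 10], our uniqueness proof follows the order in which goods are exhausted and moves agents one at a time to auxiliary preference lists. The new difficulty is that the agents who exhaust a tight set may all eat different goods, so that envy-freeness need not equalize their shares. We overcome it with a chain of densest supersets. For the converse, we show that a failure of submodularity is always visible at a facet or at a face of codimension two. Near such a face, some goods can be withdrawn before they are exhausted without any loss of efficiency.

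Section 2 fixes the model. Section 3 describes a class of serial procedures and states the main theorem. Sections 4 and 5 prove its two parts, and Section 6 closes with some remarks.

## 2. Definitions and Preliminaries

Let $N$ be a set of $n\ge1$ agents and $E$ a nonempty finite set of goods. Agent $i$ reports a linear order $\succ_i$ of $E$, her *list* $L^i$, and $\mathcal L=(L^i\mid i\in N)$ is a *profile*. A *top set* of $i$ is a nonempty initial segment of her list. For $x\in\mathbb R^E$ and $X\subseteq E$ we write $x(X)=\sum_{e\in X}x(e)$, and $\chi_X$ is the characteristic vector of $X$.

A *supply polytope* is a full-dimensional polytope $Q\subset\mathbb R^E_{\ge0}$ such that $\mathbf 0\le x'\le x\in Q$ implies $x'\in Q$. It has an irredundant description

$$Q=\{x\ge\mathbf 0\mid \forall c\in\Gamma:\ \langle c,x\rangle\le1\} \tag{2.1}$$

with a finite set $\Gamma$ of nonnegative vectors. For $x\in Q$ put $\Gamma(x)=\{c\in\Gamma\mid\langle c,x\rangle=1\}$, and let $\mathrm{sat}(x)$ be the union of the supports of the vectors in $\Gamma(x)$. The goods in $\mathrm{sat}(x)$ are called *saturated*. They are the goods whose amounts cannot be increased within $Q$.

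A family $\mathcal B\subseteq2^E$ whose union is $E$ defines a supply polytope $Q(\mathcal B)$, the convex hull of the characteristic vectors of all subsets of members of $\mathcal B$.

We call $Q$ a *polymatroid* if

$$Q=\{x\ge\mathbf 0\mid\forall X\subseteq E:\ x(X)\le\rho(X)\} \tag{2.2}$$

for a monotone submodular function $\rho$ with $\rho(\emptyset)=0$. A set $X$ is then *tight* for $x\in Q$ if $x(X)=\rho(X)$. Tight sets are closed under union and intersection, and $\mathrm{sat}(x)$ is the largest one (see [6]). We also use the following standard fact.

**Lemma 2.1:** *Let $Q$ be a polymatroid, $x\in Q$, and $F\subseteq F'\subseteq E$. Suppose that $F$ is tight for $x$ and that $F'$ is tight for $x$ or equal to $E$. Then a vector $x'\ge\mathbf 0$ that agrees with $x$ outside $F'\setminus F$ belongs to $Q$ if and only if $x'(X)\le\rho(F\cup X)-\rho(F)$ for all $X\subseteq F'\setminus F$.*

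(Proof) Necessity is clear. Conversely, for any $Y\subseteq E$ submodularity gives

$$\begin{aligned}
x'(Y\cap F)&\le\rho(Y\cap F),\\
x'(Y\cap(F'\setminus F))&\le\rho(F\cup(Y\cap F'))-\rho(F)\le\rho(Y\cap F')-\rho(Y\cap F),\\
x'(Y\setminus F')&\le\rho(Y\cup F')-\rho(F')\le\rho(Y)-\rho(Y\cap F').
\end{aligned}$$

Adding these, we get $x'(Y)\le\rho(Y)$. □

An *allocation* is a nonnegative $N\times E$ matrix $P$ whose rows $P_i$ satisfy $x_P:=\sum_iP_i\in Q$. An allocation $R\ne P$ *sd-dominates* $P$ if $R_i(U)\ge P_i(U)$ for every agent $i$ and every top set $U$ of $i$. We call $P$ *(ordinally) efficient* if no allocation sd-dominates it. We call it *envy-free* if $P_i(U)\ge P_j(U)$ for all $i,j\in N$ and all top sets $U$ of $i$.

For fixed $N$ and $Q$, a *mechanism* $\varphi$ assigns an allocation to every profile. Consider two profiles that differ only in the list of one agent $i$, where her two lists coincide from the top down to and including a good $e$. The mechanism is *invariant* if its entry $(i,e)$ is the same at any two such profiles. It is *boundedly invariant* if the whole column $e$ is the same. We call a mechanism *admissible* if it is invariant and all its outcomes are efficient and envy-free.

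If $\mathcal B$ is the base family of a matroid of rank $r\le n$, every efficient and envy-free allocation has row sums $r/n$ and column sums in the base polytope. Any allocation dominating such a matrix has the same row sums. So our notions agree with those of [7], where these matrices are realized by lotteries giving each agent at most one good. The ordinary problem with capacities $q(e)$ is the case $\rho(X)=\min\{n,q(X)\}$.

## 3. Serial Mechanisms

### 3.1. Eating with an early closing time

We describe the eating procedure with one extra feature: a set $A$ of goods may be closed at a prescribed time, whether or not it is saturated.

---

**Serial$(A,\theta)$**

**Input:** A profile, a supply polytope $Q$, a set $A\subseteq E$, and a time $\theta>0$.

**Output:** An allocation $P$.

**Step 0:** Put $P\leftarrow\mathbf 0$, declare all goods open, and set the clock to zero.

**Step 1:** Run the clock while each agent $i$ increases $P(i,e)$ at unit speed, where $e$ is her best open good. Stop when an open good becomes saturated or the clock reaches $\theta$.

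**Step 2:** Close all saturated goods. If the clock shows $\theta$, also close the goods in $A$.

**Step 3:** If some good is open, go to Step 1. Otherwise return $P$.

---

The *PS mechanism* is the case $A=\emptyset$. For a matroid it is the procedure Random_Assignment of [7].

**Example 1:** Let $E=\{a,b,c,d\}$, and let $\mathcal B$ consist of all pairs except $\{a,b\}$. This is the matroid of [7, Example 2]. Take two agents with

$$a\succ_1c\succ_1b\succ_1d,\qquad b\succ_2d\succ_2a\succ_2c.$$

The PS mechanism supplies each good with probability $1/2$. But giving $a$ to agent 1 and $d$ to agent 2 is also efficient and envy-free, and so is giving $c$ to agent 1 and $b$ to agent 2. These two assignments use disjoint bases.

**Example 2:** Remove $\{a,c\}$ from the family as well. It is then no longer matroidal, and $Q(\mathcal B)$ is given by $x\ge\mathbf 0$ and

$$x(a)+x(b)\le1,\quad x(a)+x(c)\le1,\quad x(d)\le1,\quad x(E)\le2.$$

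Suppose that three agents have first choices $a$, $b$, and $c$. The PS mechanism supplies $1/2$ of $a$. Now run Serial$(\{a\},\theta)$ with $1/3<\theta<1/2$. Whatever the lower preferences are, the first two inequalities become tight by time $1-\theta$, before either of the others. As the proof of Theorem 5.2 will show, this makes the outcome efficient. Only $\theta$ of good $a$ is supplied.

### 3.2. Envy-freeness, invariance, and efficiency

Let $t(e)>0$ denote the time at which good $e$ is closed.

**Lemma 3.1:** *For fixed $A$ and $\theta$, Serial$(A,\theta)$ is envy-free and boundedly invariant.*

(Proof) For a top set $U$ of $i$ we have $P_i(U)=\max_{e\in U}t(e)$, and nobody eats from $U$ after this time. This gives envy-freeness. If $i$ reorders the goods below $e$, the two runs coincide until $e$ and all goods above it in her list are closed. Hence column $e$ is unchanged. □

Efficiency will be certified by prices, in the spirit of McLennan [13].

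**Lemma 3.2:** *Let $P$ be the output of Serial$(A,\theta)$. Suppose that a strictly positive vector $p$ is maximized over $Q$ at $x_P$, and that $t(e)<t(f)$ implies $p(e)>p(f)$. Then $P$ is efficient.*

(Proof) Let $f_1\succ_i\dots\succ_if_l$ be the goods eaten by $i$, so that $f_1$ is her first choice. Every $e\succ_if_j$ satisfies $t(e)<t(f_j)$ and hence $p(e)>p(f_j)$.

Put $u_i(f_j)=p(f_j)$. Give the goods strictly between $f_{j-1}$ and $f_j$ values slightly above $p(f_j)$, and give those below $f_l$ small positive values. This can be done so that $u_i$ is strictly decreasing along her list and $u_i\le p$.

If $R$ sd-dominated $P$, summation by parts would give

$$\langle p,x_R\rangle\ge\sum_i\langle u_i,R_i\rangle>\sum_i\langle u_i,P_i\rangle=\langle p,x_P\rangle,$$

a contradiction. □

Let $\tau_1<\dots<\tau_l$ be the times at which $\Gamma(x)$ grows, where $x$ is the current vector of column sums. Let $c_j$ be the sum of the vectors in $\Gamma(x)$ at time $\tau_j$, and put

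$$p_\varepsilon=\sum_{j=1}^l\varepsilon^jc_j\qquad(\varepsilon>0). \tag{3.1}$$

A tight inequality stays tight, so $x_P$ maximizes $p_\varepsilon$ over $Q$. If $e$ becomes saturated at time $\tau_j$, then $p_\varepsilon(e)$ has exact order $\varepsilon^j$ as $\varepsilon\to0$. When $A=\emptyset$, Lemma 3.2 therefore applies for small $\varepsilon$, and we recover a known fact (cf. [1, 2, 14]).

**Proposition 3.3:** *The PS mechanism is admissible for every supply polytope.*

### 3.3. The characterization

**Theorem 3.4:** *Let $Q$ be a supply polytope.*

*(a) If $Q$ is a polymatroid, then for every $n\ge1$ the PS mechanism is the only admissible mechanism.*

*(b) If $Q$ is not a polymatroid, then for every sufficiently large $n$ there is a continuum of admissible mechanisms that are anonymous and boundedly invariant.*

Parts (a) and (b) are proved below as Theorems 4.4 and 5.2.

**Corollary 3.5:** *Let $\mathcal B$ be a family of sets with union $E$. The polytope $Q(\mathcal B)$ has a unique admissible mechanism for every $n$ if and only if the maximal members of $\mathcal B$ are the bases of a matroid.*

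(Proof) For a matroid, $Q(\mathcal B)$ is a polymatroid (see [6]). Conversely, if $Q(\mathcal B)$ is a polymatroid, then its rank function $\rho(X)=\max_{B\in\mathcal B}|X\cap B|$ is submodular and hence is a matroid rank function. The independent sets of this matroid are the subsets of members of $\mathcal B$. Now apply Theorem 3.4. □

## 4. Uniqueness for Polymatroids

Throughout this section $Q$ is a polymatroid with rank function $\rho$.

### 4.1. Efficient allocations and tight sets

The next lemma is a polymatroid form of the "only if" part of [7, Theorem 3.1].

**Lemma 4.1:** *For every efficient allocation $R$ there is a chain $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_g=E$ of tight sets for $x_R$ such that*

$$R(i,f)>0,\quad f\in Z_h,\quad e\succ_if\quad\Longrightarrow\quad e\in Z_{h-1}. \tag{4.1}$$

(Proof) By efficiency every good is saturated. Define a directed graph on $E$ with two kinds of arcs.

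- An *exchange arc* $(e,f)$ is present if $f\ne e$ lies in the smallest tight set containing $e$. In this case $(\chi_e-\chi_f)(X)\le0$ for every tight $X$.
- A *preference arc* $(f,e)$ is present if $R(i,f)>0$ and $e\succ_if$ for some $i$.

Suppose that a directed cycle contains a preference arc. For each of its preference arcs $(f,e)$, move an amount $\alpha$ from $f$ to $e$ in the row of a corresponding agent. Because the cycle is closed, $x_R$ changes by $\alpha\sum(\chi_e-\chi_f)$, summed over its exchange arcs $(e,f)$. For small $\alpha>0$ the new matrix is thus an allocation. It sd-dominates $R$, a contradiction.

Order the strong components so that no arc leads to a later component, and let $Z_h$ be the union of the first $h$ of them. No exchange arc leaves $Z_h$, so $Z_h$ is a union of tight sets and is tight. Every preference arc leads to a strictly earlier component, which gives (4.1). □

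### 4.2. A chain of densest supersets

Fix an admissible mechanism $\varphi$ and a profile $\mathcal L$, and let $P$ be the PS allocation at $\mathcal L$. Let $S_q$ be the set of goods closed by time $\tau_q$, with $S_0=\emptyset$ and $\tau_0=0$. Each $S_q$ is tight for $x_P$, and $S_l=E$.

Let $\mathcal D_q$ be the set of profiles in which every agent's list coincides with her list in $\mathcal L$ down to and including her best good outside $S_{q-1}$. Then $\mathcal D_1\supseteq\dots\supseteq\mathcal D_l\ni\mathcal L$. We shall prove by induction on $q$ that

$$\varphi(\mathcal L')\text{ and }P\text{ agree on the columns in }S_q\qquad(\forall\mathcal L'\in\mathcal D_q). \tag{4.2}$$

Fix $q\ge1$ and, if $q\ge2$, assume (4.2) for $q-1$. Put $S=S_{q-1}$ and $\hat E=E\setminus S$. Let $e_i$ be the best good of $i$ in $\hat E$, and put $s_i=P_i(S)$. In the PS run agent $i$ starts eating $e_i$ at time $s_i\le\tau_{q-1}$. For $X\subseteq\hat E$ define

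$$\hat\rho(X)=\rho(S\cup X)-\rho(S),\qquad N(X)=\{i\mid e_i\in X\},\qquad \lambda(X)=\frac{\hat\rho(X)+\sum_{i\in N(X)}s_i}{|N(X)|},$$

with $\lambda(X)=+\infty$ if $N(X)=\emptyset$.

Construct a chain $\emptyset=C_0\subset C_1\subset\dots\subset C_K=\hat E$ as follows. Given $C_{k-1}\ne\hat E$, let $C_k$ be an inclusionwise maximal minimizer of $\lambda(X)$ over $C_{k-1}\subsetneq X\subseteq\hat E$. Put $\lambda_k=\lambda(C_k)$ and $N_k=N(C_k)$, with $N_0=\emptyset$. This resembles the monotone algorithm of [5], except that the agents of $N_{k-1}$ continue to be counted in the ratio.

Each $\lambda_k$ is finite, since $\hat E$ is a candidate, and so $N_1\neq\emptyset$. By maximality, $\lambda_1<\dots<\lambda_K$. Put $d_1=0$ and $d_k=(\lambda_k-\lambda_{k-1})|N_{k-1}|$ for $k\ge2$, so that $d_k>0$ for $k\ge2$. The definition of the chain gives

$$\hat\rho(C_k)=\sum_{i\in N_k}(\lambda_k-s_i), \tag{4.3}$$

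$$\hat\rho(C_{k-1}\cup X)-\hat\rho(C_{k-1})\ge d_k+\sum_{i\in N(X)}(\lambda_k-s_i)\qquad(\emptyset\ne X\subseteq\hat E\setminus C_{k-1}). \tag{4.4}$$

By Lemma 2.1, the $q$th round of the PS run ends at the largest $t$ such that $\sum_{i\in N(X)}(t-s_i)\le\hat\rho(X)$ for all $X\subseteq\hat E$. It closes the largest $X$ for which equality then holds. Hence

$$\lambda_1=\tau_q,\qquad C_1=S_q\setminus S. \tag{4.5}$$

Fix a linear order of $E$ in which $S,S\cup C_1,\dots,S\cup C_K$ are initial segments. The *standard list* of $i$ follows $L^i$ down to and including $e_i$, and then lists the remaining goods in this fixed order. We call an agent *standard* if she reports this list. A standard agent in $N_k$ has $S\cup C_k$ as a top set.

### 4.3. Descending along the chain

Let $R=\varphi(\mathcal L')$ for some $\mathcal L'\in\mathcal D_q$, and put $x=x_R$. By the induction hypothesis, $S$ is tight for $x$ and $R_i(S)=s_i$ for all $i$. Consequently $x(X)\le\hat\rho(X)$ for $X\subseteq\hat E$, with equality exactly when $S\cup X$ is tight. Consider the conditions

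$$R_i(C_k)=\lambda_k-s_i\quad(i\in N_k),\qquad R_i(C_k)=0\quad(i\notin N_k), \tag{$*_k$}$$

$$R(i,e_i)=\lambda_k-s_i\quad(i\in N_k\setminus N_{k-1}). \tag{$\dagger_k$}$$

Condition $(*_0)$ is void. By (4.3), condition $(*_k)$ makes $S\cup C_k$ tight.

We use the following observation twice.

**(E)** If all agents of $N_k$ are standard, $S\cup C_k$ is tight, and no agent outside $N_k$ receives any part of $C_k$, then $(*_k)$ holds.

Indeed, the agents of $N_k$ share the top set $S\cup C_k$. By envy-freeness the values $s_i+R_i(C_k)$ are then equal for $i\in N_k$, and by (4.3) their common value is $\lambda_k$.

**Lemma 4.2:** *Let $1\le k\le K$. Suppose that all agents of $N_{k-1}$ are standard, that $(*_k)$ holds, and that $R(i,e_i)=\lambda_k-s_i$ for every nonstandard $i\in N_k$. Then $(*_{k-1})$ and $(\dagger_k)$ hold.*

(Proof) We first prove $(*_{k-1})$, for which we may assume $k\ge2$. Take the chain of Lemma 4.1, and let $h$ be the smallest index with $Z_h\cap C_k\not\subseteq C_{k-1}$. Put

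$$Z=Z_h\cap C_k,\qquad W=Z\setminus C_{k-1}\ne\emptyset.$$

The set $S\cup Z=(S\cup Z_h)\cap(S\cup C_k)$ is tight. Submodularity and (4.4) give

$$\begin{aligned}
x(W)&\ge\hat\rho(Z)-\hat\rho(Z\cap C_{k-1})\\
&\ge\hat\rho(C_{k-1}\cup W)-\hat\rho(C_{k-1})\\
&>\sum_{i\in N(W)}(\lambda_k-s_i).
\end{aligned}$$

By $(*_k)$, the agents of $N(W)$ receive at most the last sum from $W$. So some agent $i\in N_k\setminus N(W)$ receives a positive amount of a good $f\in W$.

This agent is standard, because a nonstandard agent of $N_k$ receives nothing from $C_k$ except $e_i$. Since $f\notin S\cup C_{k-1}\cup\{e_i\}$, her standard list ranks all of $C_{k-1}$ above $f$. By (4.1) we get $C_{k-1}\subseteq Z_{h-1}$. The minimality of $h$ now yields

$$Z_{h-1}\cap C_k=C_{k-1}. \tag{4.6}$$

In particular, $S\cup C_{k-1}$ is tight.

Suppose that an agent $j\notin N_{k-1}$ receives part of a good $f'\in C_{k-1}$. Then $j\in N_k$ by $(*_k)$, and $e_j\succ_jf'$. By (4.1) and (4.6) we have $e_j\in Z_{h-1}\cap C_k=C_{k-1}$, a contradiction. Hence (E) gives $(*_{k-1})$.

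Next we prove $(\dagger_k)$ for any $k\ge1$. By $(*_k)$ and $(*_{k-1})$, the goods in $C_k\setminus C_{k-1}$ are distributed as follows. Each $i\in N_k\setminus N_{k-1}$ has $\lambda_k-s_i$ of them, the agents of $N_{k-1}$ together have $d_k$, and the other agents have none.

Let every agent move all that she has in these columns to her best good among them, and call the result $R'$. For $i\in N_k\setminus N_{k-1}$ this good is $e_i$. Thus

$$x_{R'}(X)\le d_k+\sum_{i\in N(X)}(\lambda_k-s_i)\qquad(\emptyset\ne X\subseteq C_k\setminus C_{k-1}).$$

By (4.4) and Lemma 2.1, applied to $F=S\cup C_{k-1}$ and $F'=S\cup C_k$, the matrix $R'$ is an allocation. It either equals $R$ or sd-dominates $R$. Efficiency gives $R'=R$, and $(\dagger_k)$ follows. □

**Lemma 4.3:** *Let $1\le k\le K$. At every profile in $\mathcal D_q$ at which all agents of $N_{k-1}$ are standard, conditions $(*_k)$, $(*_{k-1})$, and $(\dagger_k)$ hold.*

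(Proof) We use downward induction on $k$ and, for fixed $k$, induction on the number $\nu$ of nonstandard agents in $N_k$. It suffices to verify the hypotheses of Lemma 4.2.

Suppose $\nu=0$. If $k<K$, the statement for $k+1$ applies to this profile and gives $(*_k)$. If $k=K$, then $S\cup C_K=E$ is tight by efficiency and $N_K=N$, so (E) gives $(*_K)$.

Suppose $\nu\ge1$, and let $j\in N_k$ be nonstandard. Replacing her list by her standard list gives a profile in $\mathcal D_q$ with $\nu-1$ nonstandard agents in $N_k$. Condition $(\dagger_k)$ holds there. Her two lists coincide down to $e_j$, so invariance gives

$$R(j,e_j)=\lambda_k-s_j$$

at the original profile. This applies to every nonstandard $j\in N_k$.

A standard agent $i\in N_k$ has the top set $S\cup C_k$ and does not envy such a $j$. Hence $s_i+R_i(C_k)\ge s_j+R_j(C_k)\ge\lambda_k$. We have shown that $R_i(C_k)\ge\lambda_k-s_i$ for all $i\in N_k$. By (4.3) these lower bounds add up to $\hat\rho(C_k)\ge x(C_k)$. So all of them are equalities and no other agent receives any part of $C_k$. This is $(*_k)$. □

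**Theorem 4.4:** *On a polymatroid, every admissible mechanism is the PS mechanism.*

(Proof) For $k=1$, Lemma 4.3 applies to every profile in $\mathcal D_q$. By $(*_1)$, $(\dagger_1)$, and (4.5), the only nonzero entries of $R$ in the columns $S_q\setminus S$ are $R(i,e_i)=\tau_q-s_i$ for $i\in N_1$. The same is true of $P$. This proves (4.2) for $q$ and completes the induction. Taking $q=l$ gives $\varphi(\mathcal L)=P$. □

The theorem has a consequence for incentives. A mechanism is *lexicographically strategy-proof* if no misreport ever gives an agent a row that is lexicographically larger along her true list (cf. [15]).

**Corollary 4.5:** *On a polymatroid, no mechanism other than the PS mechanism can be efficient, envy-free, and lexicographically strategy-proof.*

(Proof) Fix the reports of the other agents, and suppose that two lists of agent $i$ coincide down to $e$. If the two resulting rows differ on this common part, consider the first good at which they do. With the list giving less of that good as her true list, she gains by reporting the other. So lexicographic strategy-proofness implies invariance, and Theorem 4.4 applies. □

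## 5. Non-uniqueness for All Other Supply Polytopes

### 5.1. Two local obstructions to submodularity

**Lemma 5.1:** *If a supply polytope $Q$ is not a polymatroid, it contains a strictly positive point $y$ of one of the following types.*

*(I) $\Gamma(y)=\{c\}$, and $c$ takes at least two different positive values.*

*(II) $\Gamma(y)=\{c,c'\}$, the vectors $c$ and $c'$ are constant on their supports $X$ and $X'$, and the sets $X\cap X'$, $X\setminus X'$, and $X'\setminus X$ are all nonempty.*

(Proof) For a strictly positive $y\in Q$, let $K(y)$ be the cone generated by $\Gamma(y)$, which is the normal cone of $Q$ at $y$. Let $V(y)$ be its linear span. Call a subspace of $\mathbb R^E$ *multiplicative* if it is closed under coordinatewise products.

We first show that $Q$ is a polymatroid if every $V(y)$ is multiplicative. This part adapts the familiar description of base polyhedra by their edge directions (see [6]).

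For small $\varepsilon>0$ put $Q_\varepsilon=\{x\in Q\mid x\ge\varepsilon\chi_E\}$. Take an edge of $Q_\varepsilon$ with direction $v$ and a relative interior point $y$. Then

$$v^\perp=V(y)+\mathrm{span}\{\chi_e\mid y(e)=\varepsilon\},$$

and this subspace is multiplicative. If $e\ne f$ belong to the support of $v$, the vector $v(f)\chi_e-v(e)\chi_f$ lies in $v^\perp$. So does its square, which forces $v(e)=-v(f)$. Hence $v$ is parallel to some $\chi_e$ or some $\chi_e-\chi_f$.

Consequently, for any ordering $f_1,\dots,f_m$ of $E$, no vector $p$ with $p(f_1)>\dots>p(f_m)>0$ is orthogonal to an edge of $Q_\varepsilon$. The maximizer of such a $p$ over $Q_\varepsilon$ is a single vertex. It is locally constant in $p$, and hence constant on this open cone. Thus the support function of $Q_\varepsilon$ is linear on the closure of the cone. Letting $\varepsilon\to0$, we see that the same holds for $H(p)=\max_{x\in Q}\langle p,x\rangle$.

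Put $\rho(X)=H(\chi_X)$. This function is monotone, and

$$\rho(X\cup Y)+\rho(X\cap Y)=H(\chi_X+\chi_Y)\le\rho(X)+\rho(Y).$$

Each $c\in\Gamma$ is a nonnegative combination $\sum_k\alpha_k\chi_{X_k}$ over a chain of sets, and $\sum_k\alpha_k\rho(X_k)=H(c)\le1$. So the inequalities $x(X)\le\rho(X)$ imply those of (2.1), and $Q$ is a polymatroid.

Now suppose that $Q$ is not a polymatroid. Choose a strictly positive $y$ such that $V=V(y)$ is not multiplicative and has the smallest possible dimension. Every proper face of $K(y)$ is the normal cone at a strictly positive point near $y$. Its span is therefore multiplicative.

Suppose $\dim V\ge3$. The cone $K(y)$ is pointed, so it has at least three facets, and these span distinct hyperplanes of $V$. For any linear functional $\ell$ vanishing on $V$, the quadratic form $p\mapsto\ell(p^2)$ on $V$ vanishes on these three hyperplanes, where $p^2$ is the coordinatewise square. A nonzero quadratic form cannot have three nonproportional linear factors, so the form is zero. Hence $p^2\in V$ for all $p\in V$. By polarization $V$ is multiplicative, a contradiction.

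So $\dim V$ is one or two. Since (2.1) is irredundant, $|\Gamma(y)|=\dim V$. In dimension one, $c^2$ is not parallel to $c$, which is type (I). In dimension two, the spans of $c$ and of $c'$ are multiplicative, so both vectors are constant on their supports. If these supports were nested or disjoint, $V$ would be multiplicative. This gives type (II). □

Example 2 is of type (II), as is the childcare constraint studied by Nguyen [14].

### 5.2. Closing goods before they are exhausted

**Theorem 5.2:** *Suppose that the supply polytope $Q$ is not a polymatroid. Then there are $\eta>0$ and $n_0$, depending only on $Q$, with the following property. For every $n\ge n_0$ there is a family of anonymous, boundedly invariant, admissible mechanisms such that, at some profile, their total supplies of some good fill an interval of length $\eta$.*

(Proof) Take $y$ from Lemma 5.1.

- In type (I), let $A$ be the set of goods at which $c$ is largest, and choose $e_c\notin A$ with $c(e_c)>0$.
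- In type (II), put $A=X\cap X'$, and choose $e_c\in X\setminus X'$ and $e_{c'}\in X'\setminus X$.

In both cases, for each $c\in\Gamma(y)$ the good $e_c$ lies outside $A$, and $c$ is the only member of $\Gamma(y)$ that is positive at $e_c$.

Put $\sigma=y(E)$, $w=y/\sigma$, and $\kappa=\frac12\min_{c\in\Gamma(y)}c(e_c)w(e_c)$. Choose $\gamma>0$ such that $\Gamma(x)\subseteq\Gamma(y)$ for all $x\in Q$ with $\|x-y\|_1\le\gamma$. Then choose $\delta_0\in(0,1)$ with $2\delta_0(\sigma+1/\kappa)\le\gamma$.

Take nonnegative integer vectors $b_n$ with $b_n(E)=n$ and $b_n/n\to w$. For $\delta\in[\delta_0/2,\delta_0]$ put

$$\theta=(1-\delta)\sigma/n,\qquad z=\theta b_n.$$

As $n\to\infty$, the point $z$ tends to $(1-\delta)y$ uniformly in $\delta$. So for all sufficiently large $n$ and all such $\delta$,

$$b_n\ge nw/2,\qquad\|z-y\|_1\le2\delta\sigma, \tag{5.1}$$

$$\langle c,z\rangle<1\quad(c\in\Gamma),\qquad\langle c,z\rangle\ge1-2\delta\quad(c\in\Gamma(y)). \tag{5.2}$$

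Define $\varphi_\delta$ as follows. If every good $e$ is the first choice of exactly $b_n(e)$ agents, run Serial$(A,\theta)$. Otherwise run the PS mechanism. This mechanism is anonymous. Reordering the goods below a given good never changes a first choice, so by Lemma 3.1 it is also envy-free and boundedly invariant. It remains to prove efficiency at the profiles where Serial$(A,\theta)$ is run.

By (5.2), no good is saturated up to time $\theta$. At that time the consumption vector is $z$, and $A$ is closed. Let $x$ be the consumption vector at time $\theta+s/n$, where $0\le s\le2\delta/\kappa$; if the run has ended by then, let $x$ be the final vector. Since $\|x-z\|_1\le s$, (5.1) gives $\|x-y\|_1\le\gamma$, and so $\Gamma(x)\subseteq\Gamma(y)$.

During this period, as long as a constraint $c\in\Gamma(y)$ is not tight, the good $e_c$ is open. Its $b_n(e_c)$ original eaters are still eating it, and therefore

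$$\langle c,x\rangle\ge1-2\delta+\kappa s.$$

It follows that every constraint in $\Gamma(y)$ becomes tight before any other constraint does, whatever the lower preferences are.

In particular, the goods in $A$ are eventually saturated, and the vector $p_\varepsilon$ of (3.1) is strictly positive. The goods outside $A$ are closed when they become saturated, which is after time $\theta$. So for small $\varepsilon$ the order condition of Lemma 3.2 holds among them. We still need $p_\varepsilon(e)>p_\varepsilon(f)$ for $e\in A$ and $f\notin A$. There are three cases.

- In type (I), $c_1=c$, and $c_1(e)>c_1(f)$.
- In type (II), if the two constraints become tight simultaneously, then $c_1=c+c'$, and again $c_1(e)>c_1(f)$.
- In type (II), if $c$, say, becomes tight first, then $c_1=c$ and $c_2=c+c'$. So $c_1(e)\ge c_1(f)$ and $c_2(e)>c_2(f)$.

In each case the required inequality holds for small $\varepsilon$. By Lemma 3.2 the outcome is efficient.

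Finally, fix $a\in A$. At these profiles $\varphi_\delta$ supplies the amount $(1-\delta)\sigma b_n(a)/n$ of $a$. By (5.1), as $\delta$ varies these amounts fill an interval of length at least $\eta=\delta_0y(a)/4$. □

## 6. Concluding Remarks

For a matroidal family of goods, efficiency, envy-freeness, and invariance determine the whole assignment matrix, including the probability with which each good belongs to the selected base. For any other supply polytope, with enough agents, they leave a real choice of supply. The uniqueness concerns the matrix only; as noted in [7], different lotteries may realize it.

Theorem 5.2 is a statement about divisible goods. For a nonmatroidal family $\mathcal B$, its allocations can be realized by drawing a member of $\mathcal B$ and distributing each of its goods at random, but an agent may then receive several goods. We have not treated such families under the requirement that each agent receive at most one. We also leave open the smallest number of agents for which uniqueness fails on a given polytope, and the extension to preferences with ties.
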